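# FIRST-ORDER EIGENVALUE PERTURBATION WITHOUT GAPS, AND NONCONVEX SPECTRAL FUNCTIONS OF COMPACT OPERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study unitarily invariant functions, without assuming convexity, on the self-adjoint part of any separable symmetrically normed ideal. Fréchet differentiability, continuous differentiability, Fréchet subgradients and, for locally Lipschitz functions, Clarke subgradients pass from diagonal operators to all operators by the same rules as for matrices. On the trace class these subgradient formulas need a norm closure. For limiting subgradients the matrix rule is false. We replace it, for lower semicontinuous functions, by an exact formula involving interlacing inequalities on the kernel. The main tool is a matrix inequality. For a suitable random ordering of the eigenvalues, the first-order perturbation formula holds in the mean with relative error $\eta$, while the eigenvalues move by at most $C/\eta$ times the perturbation. This holds in every unitarily invariant norm, and $C$ depends on neither the dimension nor the spectral gaps.

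*Mathematics Subject Classification.* Primary 49J52, 15A42; Secondary 47A55, 47B10.

*Key words and phrases.* Eigenvalue perturbation, majorization, spectral function, compact operator, limiting subdifferential, interlacing.

## 1. INTRODUCTION

Objectives built from eigenvalues are often neither smooth nor convex. The second largest eigenvalue is already an example. For matrices, Lewis [14, 15] showed that their first-order analysis nevertheless reduces to a problem about vectors. If $f$ is unitarily invariant, $\phi$ is its restriction to diagonal matrices, and $x$ lists the eigenvalues of $S$, then

$$\partial f(S)=\{U^*(\operatorname{dg}y)U:\ y\in\partial\phi(x),\ U\text{ unitary},\ U^*(\operatorname{dg}x)U=S\}\tag{1}$$

for the Fréchet, limiting and Clarke subdifferentials. Drusvyatskiy and Kempton [9] found a shorter route to these formulas. Extensions to Euclidean Jordan algebras [16] and to spectral decomposition systems [7] followed, both in finite dimensions.

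Borwein, Read, Lewis and Zhu [5] began the corresponding theory on the Schatten classes and the compact operators. They settled the convex case, and a sequel [4] added Fréchet differentiability of convex functions. For locally Lipschitz functions, [5] proves (1) for the Gâteaux subdifferential. For the limiting subdifferential it proves one inclusion and leaves the other undecided. Here we treat the nonconvex case on every separable symmetrically normed ideal. There are two difficulties.

The first is uniformity. A Gâteaux subgradient is tested in one direction at a time, and that direction can be truncated. A Fréchet subgradient must be tested in all directions at once, although the spectral gaps of a compact operator tend to zero. We overcome this with an inequality for Hermitian matrices. Given $0<\eta\le1$, there is a random ordering $z$ of the eigenvalues of $\operatorname{dg}a+H$ such that, in every unitarily invariant norm,

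$$\|z-a\|\le C\eta^{-1}\|H\|\quad\text{surely},\qquad \|\mathbf Ez-a-\operatorname{diag}H\|\le\eta\|H\|.\tag{2}$$

The constant $C$ is absolute, and the order $\eta^{-1}$ is optimal. The theorem of Lidskii and Mirsky gives the first estimate alone, and Schur's theorem gives the second alone. The argument of Hoffman and Wielandt [12] combines the exact mean with a mean-square bound, but only in the Frobenius norm. We know of no earlier result combining the two for general norms.

The second difficulty is that eigenvectors for small eigenvalues may converge only weakly. This makes (1) false for limiting subgradients, even for a concave Lipschitz function. We find the correct formula for all lower semicontinuous functions. On any of our ideals other than the trace class, it differs from (1) in just one respect: each $y_i$ with $x_i=0$ may be multiplied by its own factor in $[0,1]$.

Section 2 proves (2), and Section 3 carries it to compact operators. Section 4 treats Fréchet subgradients and differentiability. Section 5 treats limiting and Clarke subgradients, and Section 6 gives examples. We first fix notation and recall some facts from [11, Chapter III].

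Operators act on the complex space $\ell_2^{\mathbf C}$, with standard basis $(e^i)$. For a unit vector $u$, the projection onto its span is $u\odot u$. We write $\operatorname{dg}x$ for the diagonal operator with entries $x_i$, and $\operatorname{diag}T$ for the sequence of diagonal entries of $T$. A *spectral sequence* of $S$ is a sequence $x$ with $S=U^*(\operatorname{dg}x)U$ for some unitary $U$.

**Assumption 1.** The space $V$ is the completion of the finitely supported real sequences in a norm invariant under permutations and sign changes, with $\|e^1\|=1$. The space $\mathcal V$ consists of the compact self-adjoint operators with a spectral sequence in $V$, normed by that sequence. Their duals are $W$ and $\mathcal W$. The function $f:\mathcal V\to[-\infty,+\infty]$ is unitarily invariant, and $\phi=f\circ\operatorname{dg}$.

The spaces $\mathcal V$ are the self-adjoint parts of the separable symmetrically normed ideals. Matrices with finitely many nonzero entries are dense in $\mathcal V$, and the pairing with $\mathcal W$ is $\langle T,S\rangle=\operatorname{tr}TS$. We write $V=\ell_1$ when these two spaces agree up to an equivalent norm. In that case $W=\ell_\infty$ and $\mathcal W$ consists of all bounded self-adjoint operators. Otherwise $W\subset c_0$ and the members of $\mathcal W$ are compact. In both cases $\|\operatorname{dg}y\|=\|y\|$, and a bounded sequence in $W$ or $\mathcal W$ converges weak* exactly when it converges entrywise.

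For a finite vector $v$, let $v^*$ be the nonincreasing rearrangement of $(|v_i|)$. Write $v\preceq w$ if $\sum_{l\le r}v^*_l\le\sum_{l\le r}w^*_l$ for all $r$, padding with zeros if necessary. A matrix in such a relation stands for its vector of singular values, and $\|\cdot\|_1$ applied to a matrix is the trace norm. A *pinching* deletes the entries outside the diagonal blocks of a partition. We use the following standard facts [2, Chapters II–IV].

- (A) The diagonal of a Hermitian matrix is majorized by its eigenvalues. Equivalently, it is an average of orderings of them.
- (B) If $a$ and $b$ are similarly ordered lists of the eigenvalues of Hermitian matrices $A$ and $B$, then $b-a\preceq B-A$.
- (C) Every pinching and every principal submatrix of $X$ is $\preceq X$. If $X\preceq p$ and $Y\preceq q$, where $p,q$ are nonnegative and nonincreasing, then $X+Y\preceq p+q$ and $XY\preceq(p_lq_l)$.
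- (D) If $v\preceq w$, then $\|v\|\le\|w\|$ in every symmetric norm, and $|\langle y,v\rangle|\le\sum_l y^*_lw^*_l$ for every $y$.

## 2. SCHUR–LIDSKII TYPE INEQUALITIES

In this section all matrices are finite, and $C$ denotes an absolute constant which may change between occurrences. We prove (2) in dual form, choosing one ordering for each linear functional $y$.

We start with matrices whose blocks have short spectra. The flow in the next proof is a discrete version of the martingale coupling of Jourdain and Margheriti [13]. Slicing the matching polytope is a familiar step in budgeted matching; compare [1].

**Lemma 2.1. (Short blocks)** *Let $M$ be a block-diagonal Hermitian matrix with diagonal $d$. Suppose the eigenvalues of each block lie in an interval of length $D$. For every real vector $y$, the eigenvalues can be ordered within each block to give a vector $c$ with*

$$\langle y,c-d\rangle\ge0,\qquad\|c-d\|_\infty\le D,\qquad\|c-d\|_1\le2\|M-\operatorname{dg}d\|_1+2D.$$

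**Proof** The middle inequality holds for any such ordering, by (A). List each block so that $d$ is nonincreasing. Let $\lambda$ list the eigenvalues of each block in nonincreasing order, and put $h=\lambda-d$. By (B), $\|h\|_1\le\|M-\operatorname{dg}d\|_1$.

Call $i$ a source if $h_i>0$ and a sink if $h_i<0$. Join each source to the later sinks in its block. By (A), the partial sums of $h$ in each block are nonnegative and the total is zero. Serving the sinks in order therefore gives weights $w_{ij}\ge0$ on the edges with

$$\sum_jw_{ij}=h_i,\qquad\sum_iw_{ij}=|h_j|.$$

On every edge $\lambda_i-\lambda_j\ge h_i+|h_j|$. Hence the numbers $\bar q_{ij}=w_{ij}/(\lambda_i-\lambda_j)$ sum to at most one at each vertex. Thus $\bar q$ lies in the matching polytope of this bipartite graph.

For $q$ in that polytope define

$$c(q)=\lambda+\sum q_{ij}(\lambda_i-\lambda_j)(e^j-e^i),\qquad \ell(q)=\sum q_{ij}(\lambda_i-\lambda_j).$$

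Then $c(\bar q)=d$ and $\ell(\bar q)=\|h\|_1/2$. If $q$ is a matching, then $c(q)$ is obtained from $\lambda$ by disjoint transpositions within blocks, and $\|c(q)-\lambda\|_1=2\ell(q)$.

Maximize $\langle y,c(q)\rangle$ over the slice $\ell(q)=\ell(\bar q)$. The maximum is at least $\langle y,d\rangle$ and is attained at an extreme point of the slice. That point lies between two equal or adjacent vertices $q',q''$ of the polytope.

Adjacent matchings differ on a single alternating path or cycle, which lies in one block. The difference $\ell(q')-\ell(q'')$ telescopes. It is zero for a cycle, and is $\pm(\lambda_i-\lambda_j)$ for a path with ends $i,j$. So both matchings have $\ell\le\ell(\bar q)+D$. One of them satisfies $\langle y,c(q)\rangle\ge\langle y,d\rangle$, and for it

$$\|c(q)-d\|_1\le2\ell(q)+\|h\|_1\le2\|h\|_1+2D.\qquad\clubsuit$$

For a general matrix we apply this lemma on two staggered grids. The remaining entries connect distant diagonal values. They can be removed to first order by a small rotation, known as a Schrieffer–Wolff transformation, which we estimate by the Fourier method of [3].

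**Lemma 2.2. (One scale)** *Let $M$ be Hermitian with diagonal $d$, and let $p_1\ge p_2\ge\cdots$ be the singular values of $M-\operatorname{dg}d$. Suppose $R>0$ and $R\ge4p_1$. For every real vector $y$ there is an ordering $z$ of the eigenvalues of $M$ with*

$$\|z-d\|_\infty\le CR,\qquad\|z-d\|_1\le C(\|p\|_1+R),\qquad\langle y,z-d\rangle\ge-\frac CR\sum_ly^*_lp_l^2.$$

**Proof** Partition the indices by the value of $k(i)=\lfloor d_i/R\rfloor$, and let $M_1$ be the resulting pinching of $M$. Since $M_1-\operatorname{dg}d\preceq p$, the eigenvalues of block $k$ lie within $R/4$ of $[kR,(k+1)R]$. Apply Lemma 2.1 with $D=2R$ to obtain $c$.

Conjugate $M$ by a block-diagonal unitary taking $M_1$ to $\operatorname{dg}c$, and call the result $M'$. It has diagonal $c$ and satisfies $M'-\operatorname{dg}c\preceq2p$. Its off-diagonal entries vanish whenever $k(i)=k(j)$.

Next partition the indices by the value of $\lfloor c_i/R+1/2\rfloor$, and let $M_2$ be the resulting pinching of $M'$. Since $M_2-\operatorname{dg}c\preceq2p$, Lemma 2.1 applies again with $D=2R$. Together, the two applications give an ordering $c'$ of the eigenvalues of $M_2$ with

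$$\langle y,c'-d\rangle\ge0,\qquad\|c'-d\|_\infty\le4R,\qquad\|c'-d\|_1\le6\|p\|_1+8R.\tag{3}$$

Put $O=M'-M_2$, so that $O\preceq4p$. We claim that $O_{ij}\ne0$ implies $|c_i-c_j|\ge R/4$. Such indices are separated by both partitions. Suppose $k(i)<k(j)$, and put $b=k(j)R$. Then $c_i\le b+R/4$ and $c_j\ge b-R/4$. If $|c_i-c_j|<R/4$, both values would lie in $(b-R/2,b+R/2)$, and the second partition would not separate them. This proves the claim.

Define a skew-Hermitian matrix by $X_{ij}=O_{ij}/(c_i-c_j)$ where $O_{ij}\ne0$, and $X_{ij}=0$ elsewhere. Then $[X,\operatorname{dg}c]=-O$. Fix a smooth function equal to $1/t$ for $|t|\ge1/4$. It and its derivative are square integrable, so it has the form $\int e^{it\tau}\kappa(\tau)\,d\tau$ with $\kappa\in L^1$. By the claim,

$$X=\frac1R\int e^{i\tau\operatorname{dg}c/R}\,O\,e^{-i\tau\operatorname{dg}c/R}\,\kappa(\tau)\,d\tau,$$

and so $X\preceq Cp/R$. Differentiating $e^{tX}(M_2+tO)e^{-tX}$ and using (C), we get

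$$e^XM'e^{-X}-M_2=\int_0^1e^{tX}\,[X,\ M_2-\operatorname{dg}c+tO]\,e^{-tX}\,dt\ \preceq\ \frac CR\,(p_l^2).$$

Let $z$ list the eigenvalues of $M$, ordered like $c'$. By (B), $z-c'\preceq CR^{-1}(p_l^2)$. Now combine this with (3), (D) and $p_1\le R/4$. ♣

The singular values of a perturbation may occupy many scales. To deal with them, we add rows and columns in groups, beginning where $|y_i|$ is smallest. At the same time we gradually restore the large eigenvalues of the perturbation. The groups come from the discretization of concave functions used in interpolation theory [6].

**Theorem 2.3. (Schur–Lidskii type inequality)** *Let $a,y\in\mathbf R^n$, let $H$ be Hermitian with singular values $s_1\ge\dots\ge s_n$, and let $0<\eta\le1$. There is an ordering $z$ of the eigenvalues of $\operatorname{dg}a+H$ such that*

$$z-a\preceq C\eta^{-1}s,\qquad\langle y,\ z-a-\operatorname{diag}H\rangle\ge-\eta\sum_ly^*_ls_l,$$

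*where $C$ is an absolute constant.*

**Proof** We may assume $H\ne0$ and $|y_1|\ge\dots\ge|y_n|$. Fix $0<\theta\le1/2$, to be chosen at the end.

*Step 1: the scales.* Put

$$\sigma(r)=\sum_{l\le r}s_l,\qquad L(u)=\sum_l(s_l-u)_+.$$

For $u>0$ and $1\le r\le n$ we have

$$\min\{L(u),ru\}\le\sigma(r).\tag{4}$$

Indeed, $ru\le\sigma(r)$ if $s_r\ge u$, and $L(u)\le\sigma(r)$ otherwise.

Define $u(r)\in(0,s_1)$ by $L(u(r))=\theta\sigma(r)$. This is nonincreasing in $r$. Set $r_1=1$. Given $r_m$, let $r_{m+1}$ be the least $r\le n$ satisfying both

$$\sigma(r)>2\sigma(r_m)\quad\text{and}\quad u(r)<u(r_m)/2.$$

When there is no such $r$, set $N=m$ and $r_{N+1}=n+1$. For $1\le m\le N$ write

$$J_m=\{r_m,\dots,r_{m+1}-1\},\qquad u_m=u(r_m),\qquad\Delta_m=\sigma(r_{m+1}-1).$$

Then $u_{m+1}<u_m/2$. The $\Delta_m$ are nondecreasing, and $\Delta_{m+2}>2\Delta_m$.

We claim that for $1\le r\le n$,

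$$\sum_m\min\{\Delta_m,\ ru_m/\theta\}\le12\,\sigma(r)/\theta.\tag{5}$$

By the choice of $r_{m+1}$, either $\Delta_m\le2\sigma(r_m)$ or $u_m\le2u(r_{m+1}-1)$. So for $\rho=r_m$ or $\rho=r_{m+1}-1$, the $m$th term is at most

$$2\min\{\sigma(\rho),\ ru(\rho)/\theta\}=\frac2\theta\min\{L(u(\rho)),\ ru(\rho)\}\le\frac{2\sigma(r)}\theta,$$

by (4). The terms with $\Delta_m\le ru_m/\theta$ form an initial segment, and their sum is at most four times the last of them. The other terms sum to at most twice the first of them. This proves (5).

*Step 2: the ordering.* Put $u_0=s_1$. For $0\le m\le N$, obtain $H_m$ from $H$ by clipping its eigenvalues to $[-u_m,u_m]$, and let $B_m=\operatorname{dg}a+H_m$. Thus $H_0=H$. For any matrix $X$, let $X[m]$ be its principal submatrix on the indices $i\ge r_m$. Vectors on those indices are extended by zero when necessary.

For $m=N,\dots,1$ we construct an ordering $z^m$ of the eigenvalues of $B_{m-1}[m]$, starting from the empty vector $z^{N+1}$.

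Given $z^{m+1}$, conjugate $B_m[m]$ by a unitary which fixes the coordinates in $J_m$ and takes $B_m[m+1]$ to $\operatorname{dg}z^{m+1}$. Call the result $M$. Its diagonal $d^m$ agrees with $\operatorname{diag}B_m$ on $J_m$ and with $z^{m+1}$ on the later indices.

The matrix $M-\operatorname{dg}d^m$ is unitarily equivalent to $H_m[m]$ minus a pinching of $H_m[m]$. Its nonzero entries lie in the rows or columns indexed by $J_m$, so its rank is at most $2|J_m|$. Its singular values $p$ therefore satisfy

$$p\preceq\big(2\min\{s_l,u_m\}\big)_l,\qquad\|p\|_1\le4\sigma(|J_m|)\le4\Delta_m.$$

Apply Lemma 2.2 with $R=4u_m/\theta\ge4p_1$. It gives an ordering $d^m+v^m$ of the eigenvalues of $B_m[m]$ with

$$\|v^m\|_\infty\le Cu_m/\theta,\qquad\|v^m\|_1\le C(\Delta_m+u_m/\theta),\tag{6}$$

$$\langle y,v^m\rangle\ge-C\theta\sum_ly^*_l\,\frac{\min\{s_l,u_m\}^2}{u_m}.\tag{7}$$

Now let $z^m=d^m+v^m+w^m$ list the eigenvalues of $B_{m-1}[m]$, ordered like $d^m+v^m$. Also put $k^m=\operatorname{diag}\big((H_{m-1}-H_m)[m]\big)$. By (B) and (C),

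$$w^m,\ k^m\ \preceq\ \big(\min\{s_l,u_{m-1}\}-\min\{s_l,u_m\}\big)_l.\tag{8}$$

The vector $z=z^1$ lists the eigenvalues of $\operatorname{dg}a+H$. For $i\in J_m$ we have

$$z_i=(B_m)_{ii}+\sum_{j\le m}(v^j_i+w^j_i),\qquad(B_m)_{ii}=a_i+H_{ii}-\sum_{j\le m}k^j_i.$$

Hence

$$z-a-\operatorname{diag}H=\sum_m(v^m+w^m-k^m).\tag{9}$$

*Step 3: the displacement.* The vectors on the right of (8) are nonnegative and nonincreasing, and their sum over $m$ is at most $s$. So each of $\sum_mw^m$, $\sum_mk^m$ and $\operatorname{diag}H$ is $\preceq s$. By (6), the sum of the $r$ largest absolute entries of $v^m$ is at most

$$C\min\{\Delta_m,\ ru_m/\theta\}+Cu_m/\theta.$$

Sum over $m$, using (5) and $\sum_{m\ge1}u_m\le2s_1$. With (9), this gives $z-a\preceq C\theta^{-1}s$.

*Step 4: the functional.* The vectors $w^m$ and $k^m$ vanish before index $r_m$. By (8), each has $\ell_1$ norm at most $L(u_m)=\theta\sigma(r_m)$. With $r_0=0$ and $\sigma(0)=0$, it follows that

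$$\sum_m|\langle y,w^m-k^m\rangle|\le2\theta\sum_m y^*_{r_m}\sigma(r_m)\le4\theta\sum_m y^*_{r_m}\big(\sigma(r_m)-\sigma(r_{m-1})\big)\le4\theta\sum_ly^*_ls_l.$$

Since $u_{m+1}<u_m/2$ for $m\ge1$, two geometric series give $\sum_{m\ge1}\min\{s_l,u_m\}^2/u_m\le4s_l$. So (7) and (9) yield

$$\langle y,\ z-a-\operatorname{diag}H\rangle\ge-C\theta\sum_ly^*_ls_l.$$

Take $\theta$ to be a sufficiently small absolute multiple of $\eta$. ♣

**Corollary 2.4. (First-order perturbation without gaps)** *For $a$, $H$ and $\eta$ as above, there is a random ordering $z$ of the eigenvalues of $\operatorname{dg}a+H$ with $z-a\preceq C\eta^{-1}s$ surely and $\mathbf Ez-a-\operatorname{diag}H\preceq\eta s$. Thus (2) holds in all unitarily invariant norms simultaneously.*

**Proof** Let $K$ be the convex hull of the orderings with $z-a\preceq C\eta^{-1}s$. The compact convex set $\Omega=\{v:v\preceq\eta s\}$ has support function $\eta\sum_ly^*_ls_l$. By Theorem 2.3, no linear functional separates $a+\operatorname{diag}H$ from $K+\Omega$. ♣

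**Remark 2.5.** The order $\eta^{-1}$ cannot be improved. Take $a=(t,-t)$ and $H=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, with eigenvalues $\pm\sqrt{t^2+1}$ for $\operatorname{dg}a+H$. The requirement $\|z-a\|_\infty\le2t$ excludes the increasing ordering. The other ordering has error $\sqrt{t^2+1}-t\ge1/(2t+1)$. The case $a=0$ shows that a single ordering cannot replace the random one in (2).

## 3. PASSAGE TO COMPACT OPERATORS

We return to Assumption 1. The first lemma is a known extension of (B); see [17]. We include the proof because spectral sequences must contain the correct number of zeros.

**Lemma 3.1.** *Let $S,S'\in\mathcal V$, let $x$ be a spectral sequence of $S$, and let $\gamma>0$. Then $S'$ has a spectral sequence $x'$ with $\|x'-x\|\le\|S'-S\|+\gamma$.*

**Proof** Take any spectral sequence $b$ of $S'$. Truncate $x$ and $b$ after $N$ terms, with errors below $\gamma/4$. The corresponding finite-rank operators live on a common subspace of dimension $2N$, and their distance is at most $\|S'-S\|+\gamma/2$. By (B), a permutation of $\{1,\dots,2N\}$ brings the truncation of $b$ within that distance of the truncation of $x$. Apply the same permutation to $b$. ♣

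In particular, $f$ is lower semicontinuous, or locally Lipschitz, exactly when $\phi$ is.

**Theorem 3.2. (Perturbation of spectral sequences)** *There is an absolute constant $C_0$ with the following property. For $x\in V$, $y\in W$, $H\in\mathcal V$ and $0<\eta\le1$, the operator $\operatorname{dg}x+H$ has a spectral sequence $z$ with*

$$\|z-x\|\le C_0\eta^{-1}\|H\|,\qquad\langle y,z-x\rangle\ge\langle\operatorname{dg}y,H\rangle-\eta\|y\|\|H\|.$$

**Proof** Assume $H\ne0$ and put $\gamma=\eta\|H\|/8$. Choose a finite upper left corner $H'$ of $H$ with $\|H-H'\|\le\gamma$. Apply Theorem 2.3 in that corner with parameter $\eta/2$, leaving the other entries of $x$ unchanged. This gives a spectral sequence $z'$ of $\operatorname{dg}x+H'$ with

$$\|z'-x\|\le2C\eta^{-1}\|H\|,\qquad\langle y,z'-x\rangle\ge\langle\operatorname{dg}y,H'\rangle-\tfrac12\eta\|y\|\|H\|.$$

Lemma 3.1 gives a spectral sequence $z$ of $\operatorname{dg}x+H$ with $\|z-z'\|\le2\gamma$. The further loss in the second inequality is at most $3\gamma\|y\|$. ♣

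**Lemma 3.3.** *If $\phi$ is lower semicontinuous and $x,x'\in V$ have the same nonzero entries, counted with multiplicity, then $\phi(x)=\phi(x')$.*

**Proof** Matching more and more of the nonzero entries shows that each sequence is a norm limit of permutations of the other. ♣

## 4. THE FRÉCHET SUBDIFFERENTIAL

Let $g$ be a function on a Banach space, finite at $x$. For a continuous linear functional $y$, define

$$\delta_g(x,y)=\inf\{\varepsilon\ge0:\ g(x+h)\ge g(x)+\langle y,h\rangle-\varepsilon\|h\|\text{ for all small }h\}.$$

Replacing $y$ by $y'$ increases this quantity by at most $\|y-y'\|$. The *Fréchet subdifferential* is $D_Fg(x)=\{y:\delta_g(x,y)=0\}$. For locally Lipschitz $g$, the *Gâteaux subdifferential* $D_Gg(x)$ consists of those $y$ with

$$\liminf_{t\downarrow0}\frac{g(x+th)-g(x)}t\ge\langle y,h\rangle\quad\text{for all }h.$$

Both sets are norm closed. Subdifferentials are always taken at points where the function is finite.

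For $S\in\mathcal V$, let $\mathcal P_S$ be the pinching by the eigenspaces of $S$, including its kernel. It is a contraction on $\mathcal V$, and its adjoint is the same pinching on $\mathcal W$. The next lemma is a quantitative form of the commutation argument in [5].

**Lemma 4.1. (Commutativity)** *For $T\in\mathcal W$ we have $\|T-\mathcal P_ST\|\le2\delta_f(S,T)$. Thus Fréchet subgradients at $S$ commute with $S$. So do Gâteaux subgradients when $f$ is locally Lipschitz.*

**Proof** We may take $S=\operatorname{dg}x$. Let $H\in\mathcal V$ have finitely many nonzero entries. Put $K_{ij}=H_{ij}/(x_j-x_i)$ if $x_i\ne x_j$, and $K_{ij}=0$ otherwise. Then $K$ is skew-Hermitian, and $f$ is constant along the curve

$$e^{tK}Se^{-tK}=S+t(H-\mathcal P_SH)+O(t^2).$$

Hence $\langle T-\mathcal P_ST,H\rangle=\langle T,H-\mathcal P_SH\rangle\le2\delta_f(S,T)\|H\|$. In the Gâteaux case the Lipschitz condition absorbs the remainder, and the upper bound is zero. Density completes the proof. ♣

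**Lemma 4.2.** *Let $\mathcal C\subset\mathcal W$ be a norm-closed set of operators commuting with $S\in\mathcal V$. Suppose it is invariant under conjugation by unitaries commuting with $S$. Then the members of $\mathcal C$ which are simultaneously diagonalizable with $S$ are dense in $\mathcal C$. If $V\ne\ell_1$, they make up all of $\mathcal C$.*

**Proof** Any $T\in\mathcal C$ preserves the eigenspaces of $S$, of which only the kernel can be infinite-dimensional. If $V\ne\ell_1$, then $T$ is compact and can be diagonalized there too.

Suppose $V=\ell_1$. By the Weyl–von Neumann theorem, every bounded self-adjoint operator on a separable space is a norm limit of unitary conjugates of a single diagonal operator [8, Section II.4]. Apply this on $\ker S$. We obtain $T'$, simultaneously diagonalizable with $S$, and unitaries $U_n$ commuting with $S$, such that $U_n^*T'U_n\to T$. Then $U_nTU_n^*\to T'$. So $T'$, and hence each $U_n^*T'U_n$, lies in $\mathcal C$. ♣

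**Lemma 4.3. (Diagonal subgradients)** *For $x\in V$, $y\in W$ and $0<\eta\le1$,*

$$\delta_\phi(x,y)\le\delta_f(\operatorname{dg}x,\operatorname{dg}y)\le\eta\|y\|+C_0\eta^{-1}\delta_\phi(x,y).\tag{10}$$

*In particular, $y\in D_F\phi(x)$ if and only if $\operatorname{dg}y\in D_Ff(\operatorname{dg}x)$. The same equivalence holds for $D_G$ when $f$ is locally Lipschitz.*

**Proof** Restriction to diagonal operators gives the first inequality and the "if" statements. Let $\varepsilon>\delta_\phi(x,y)$. For small $H$, the sequence $z$ of Theorem 3.2 is close to $x$. Therefore

$$\begin{aligned}f(\operatorname{dg}x+H)-f(\operatorname{dg}x)&=\phi(z)-\phi(x)\ \ge\ \langle y,z-x\rangle-\varepsilon\|z-x\|\\&\ge\langle\operatorname{dg}y,H\rangle-\big(\eta\|y\|+C_0\eta^{-1}\varepsilon\big)\|H\|.\end{aligned}$$

This proves (10).

Now let $f$ be locally Lipschitz and $y\in D_G\phi(x)$. If $H$ has finitely many nonzero entries, Theorem 2.3 gives spectral sequences $x+th^t$ of $\operatorname{dg}x+tH$. The vectors $h^t$ lie in a bounded subset of a finite-dimensional space, and $\langle y,h^t\rangle\ge\langle\operatorname{dg}y,H\rangle-\eta\|y\|\|H\|$. Passing to convergent subsequences of $h^t$ and using the Lipschitz condition, we get

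$$\liminf_{t\downarrow0}\frac{f(\operatorname{dg}x+tH)-f(\operatorname{dg}x)}t\ge\langle\operatorname{dg}y,H\rangle-\eta\|y\|\|H\|.$$

Let $\eta\downarrow0$. Both sides are continuous in $H$, so the inequality extends to all of $\mathcal V$. ♣

Given a spectral sequence $x$ of $S$ and a set $D\subset W$, write

$$\Lambda(D)=\{U^*(\operatorname{dg}y)U:\ y\in D,\ U\text{ unitary},\ U^*(\operatorname{dg}x)U=S\}.$$

**Theorem 4.4. (Fréchet subgradients)** *Let $f$ be any unitarily invariant function on $\mathcal V$, finite at $S$, and let $x$ be a spectral sequence of $S$. If $V\ne\ell_1$, then*

$$D_Ff(S)=\Lambda(D_F\phi(x)).$$

*If $V=\ell_1$, the left side is the norm closure of the right side. For locally Lipschitz $f$, the same statements hold for $D_G$.*

**Proof** By Lemma 4.3 and unitary invariance, the right side consists of exactly those subgradients which are simultaneously diagonalizable with $S$. Apply Lemmas 4.1 and 4.2. ♣

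For the spaces considered in [5], the Gâteaux statement goes back to Theorem 6.4 of that paper.

**Theorem 4.5. (Differentiability)** *Let $x$ be a spectral sequence of $S\in\mathcal V$. Then $f$ is Fréchet differentiable at $S$ if and only if $\phi$ is Fréchet differentiable at $x$. Moreover, $f$ is $C^1$ near $S$ if and only if $\phi$ is $C^1$ near $x$.*

**Proof** Take $S=\operatorname{dg}x$. Both properties pass to restrictions. If $\phi$ has derivative $y$ at $x$, apply Lemma 4.3 to $(f,y)$ and to $(-f,-y)$. This shows that $f$ has derivative $\operatorname{dg}y$ at $S$.

Suppose $\phi$ is $C^1$ near $x$. By Lemma 3.1, $f$ is differentiable near $S$, and is Lipschitz there with some constant $L$. It suffices to prove continuity of $\nabla f$ at $S$, since the argument applies equally at nearby points.

Fix $M>\|\nabla\phi(x)\|$ and $0<\eta\le1$. On a small ball about $x$ we have $\|\nabla\phi\|\le M$ and

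$$|\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle|\le\eta^2\|z'-z\|.$$

Each $Z$ near $S$ has a spectral sequence $z$ near $x$. Apply Theorem 3.2 at $z$ with $y=\pm\nabla\phi(z)$. We find an arbitrarily small $\rho>0$ such that

$$|f(Z+H)-f(Z)-\langle\nabla f(Z),H\rangle|\le(M+C_0)\eta\|H\|$$

whenever $\|Z-S\|\le\rho$ and $\|H\|\le\rho$. Subtract the case $Z=S$ and take the supremum over $\|H\|=\rho$. This gives

$$\|\nabla f(Z)-\nabla f(S)\|\le2(M+C_0)\eta+2L\|Z-S\|/\rho.$$

Let $Z\to S$, and then let $\eta\downarrow0$. ♣

## 5. LIMITING SUBDIFFERENTIALS

From now on $f$ is lower semicontinuous. Several definitions of the limiting subdifferential are in use, and our results hold for each of the following three. A sequence of pairs $(x^n,y^n)$, with $(y^n)$ bounded, is *admissible* for $g$ if it satisfies a fixed one of these conditions:

- (F) $y^n\in D_Fg(x^n)$;
- (M) $\delta_g(x^n,y^n)\to0$;
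- (G) $y^n\in D_Gg(x^n)$, in which case all functions are assumed locally Lipschitz.

The *limiting subdifferential* $\partial_Lg(x)$ consists of the weak* limits of $y^n$ along admissible sequences with $x^n\to x$ and $g(x^n)\to g(x)$. Condition (M) gives Mordukhovich's subdifferential, which agrees with that given by (F) in Asplund spaces [18]. Condition (G) gives the subdifferential used in [5].

**Lemma 5.1.** (a) *For any unitaries $U_n$, the sequence $(x^n,y^n)$ is admissible for $\phi$ if and only if $\big(U_n^*(\operatorname{dg}x^n)U_n,\ U_n^*(\operatorname{dg}y^n)U_n\big)$ is admissible for $f$.*

(b) *Every $T\in\partial_Lf(S)$ arises from an admissible sequence of simultaneously diagonalizable pairs $(S_n,T_n)$.*

**Proof** Part (a) follows from Lemma 4.3. In case (M), let $n\to\infty$ and then $\eta\downarrow0$ in (10).

In cases (F) and (G), part (b) follows from Theorem 4.4. In case (M), put $\varepsilon_n=\delta_f(S_n,T_n)$. By Lemma 4.1, $T_n$ is within $2\varepsilon_n$ of the set of $T'$ commuting with $S_n$ and satisfying $\delta_f(S_n,T')\le3\varepsilon_n$. Apply Lemma 4.2 to that set. ♣

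Let $T$ be bounded and self-adjoint on a Hilbert space of dimension at least $k$. Define

$$\mu_k(T)=\sup_{\dim E=k}\ \min\{\langle Tw|w\rangle:\ w\in E,\ \|w\|=1\}.$$

For a bounded, countably infinite real family $b$, put $\mu_k(b)=\mu_k(\operatorname{dg}b)$. This is the supremum of the $k$th largest members of its finite subfamilies. We say that $T$ *interlaces* $b$ if

$$\mu_k(T)\le\mu_k(b)\quad\text{and}\quad\mu_k(-T)\le\mu_k(-b)$$

for every $k$ for which the left sides are defined.

Given $m$ and $\gamma>0$, take the top $m$ and the bottom $m$ members of a large finite subfamily of $b$. This produces distinct indices $p_1,\dots,p_m,q_1,\dots,q_m$ with

$$|b_{p_k}-\mu_k(b)|<\gamma,\qquad|b_{q_k}+\mu_k(-b)|<\gamma,\qquad b_{q_k}\le b_{p_l}\qquad(k,l\le m).\tag{11}$$

If $T$ interlaces $b$, the eigenvalues $t_1\ge\dots\ge t_m$ of any $m$-dimensional compression of $T$ then satisfy

$$b_{q_{m+1-k}}-\gamma\le t_k\le b_{p_k}+\gamma.\tag{12}$$

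The sufficiency part of the next proof uses an easy case of the Fan–Pall converse to Cauchy's interlacing theorem [10].

**Theorem 5.2. (Limiting subgradients)** *Let $f$ be unitarily invariant, lower semicontinuous, and finite at $S\in\mathcal V$. Let $x$ list the nonzero eigenvalues of $S$, with multiplicity, together with infinitely many zeros. Put $I=\{i:x_i\ne0\}$ and $I_0=\{i:x_i=0\}$.*

*An operator $T\in\mathcal W$ lies in $\partial_Lf(S)$ if and only if there are $y\in\partial_L\phi(x)$ and an orthonormal family $(u_i)_{i\in I}$ such that*

(i) *$Su_i=x_iu_i$ and $Tu_i=y_iu_i$ for all $i\in I$, and*

(ii) *the restriction $T_0$ of $T$ to $\ker S$ interlaces $(y_i)_{i\in I_0}$.*

**Proof** By Lemma 3.3, $\phi(x)=f(S)$. Under (i), the $u_i$ form a basis of $(\ker S)^\perp$, so $\ker S$ is invariant under $T$.

*Sufficiency.* Let $(x^n,y^n)$ be an admissible sequence producing $y$. Choose finite sets $I_N$ increasing to $I$, and increasing finite-dimensional subspaces $K_N$ with dense union in $\ker S$.

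Fix $N$ and put $\gamma=1/N$. Let the compression of $T$ to $K_N$ have eigenvalues $t_1\ge\dots\ge t_m$ and orthonormal eigenvectors $w_k$. Choose indices in $I_0$ as in (11). By (12), the span of $e^{p_k}$ and $e^{q_{m+1-k}}$ contains a unit vector $g_k$ with

$$|\langle(\operatorname{dg}y)g_k|g_k\rangle-t_k|\le\gamma.$$

The $g_k$ have disjoint supports. Choose a unitary $U_N$ with $U_Nu_i=e^i$ for $i\in I_N$ and $U_Nw_k=g_k$ for $k\le m$. Choose $n\ge N$ so that $|y^n_i-y_i|\le\gamma$ at the finitely many indices involved, and set

$$S_N=U_N^*(\operatorname{dg}x^n)U_N,\qquad T_N=U_N^*(\operatorname{dg}y^n)U_N.$$

These pairs are admissible by Lemma 5.1. We have $f(S_N)\to f(S)$ and

$$\|S_N-S\|\le\|x^n-x\|+2\|x\mathbf 1_{I\setminus I_N}\|\to0.$$

The compressions of $T_N$ and $T$ to $\operatorname{span}\{u_i:i\in I_N\}\oplus K_N$ are both diagonal in the basis $(u_i,w_k)$, and they differ by at most $2/N$ in operator norm. These subspaces increase and have dense union. Hence $T_N\to T$ weak*, and $T\in\partial_Lf(S)$.

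*Necessity.* Take $(S_n,T_n)$ as in Lemma 5.1(b), and fix a common orthonormal eigenbasis for each pair. Surround the distinct nonzero eigenvalues of $S$ by small disjoint intervals. For each interval, the spectral projections of $S_n$ converge in norm to the finite-rank eigenprojection of $S$.

We can therefore attach to each $i\in I$, for all large $n$, a basis vector $u^n_i$ whose $S_n$-eigenvalue $a^n_i$ tends to $x_i$ and whose distance from $\ker(S-x_i)$ tends to zero. Distinct indices receive distinct vectors. Along a diagonal subsequence, each $u^n_i$ converges to a vector $u_i$, and its $T_n$-eigenvalue converges to a number $y_i$. The $u_i$ are orthonormal and satisfy (i).

Choose finite sets $I_n$ increasing to $I$ so slowly that

$$\sum_{i\in I_n}\big(|a^n_i-x_i|+\|u^n_i-u_i\|\big)\to0.$$

Call the basis vectors other than $u^n_i$, $i\in I_n$, the *remaining* vectors, and let $P_n$ project onto their closed span. Then

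$$S_n-S_nP_n=\sum_{i\in I_n}a^n_i\,u^n_i\odot u^n_i\to S\quad\text{in }\mathcal V.$$

It follows that

$$\|S_nP_n\|\to0.\tag{13}$$

Also $P_nw\to w$ for every $w\in\ker S$, since $w$ is orthogonal to every $u_i$.

Let $b^n$ be the family of $T_n$-eigenvalues of the remaining vectors. Along a further subsequence, $\mu_k(\pm b^n)\to\alpha_k^\pm$ for every $k$. If $E\subset\ker S$ has dimension $k$, then $\langle T_nP_nw|P_nw\rangle\to\langle Tw|w\rangle$ and $\|P_nw\|\to1$, uniformly over unit vectors $w\in E$. Testing on the subspaces $P_nE$ gives

$$\mu_k(\pm T_0)\le\alpha^\pm_k.\tag{14}$$

We now enumerate the $n$th eigenbasis. List $I_0$ as $i_1^+,i_1^-,i_2^+,i_2^-,\dots$. Put $u^n_i$ in position $i$ for $i\in I_n$. For $k\le n$, use (11) to put in position $i_k^\pm$ a remaining vector whose $T_n$-eigenvalue is within $1/n$ of $\pm\mu_k(\pm b^n)$. Fill the other positions with the unused vectors in any order.

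Let $x^n$ and $y^n$ be the resulting eigenvalue sequences of $S_n$ and $T_n$. They form an admissible sequence for $\phi$. By (13), $x^n\to x$, and $\phi(x^n)=f(S_n)\to\phi(x)$. The bounded sequence $y^n$ converges entrywise to a sequence $y$ which extends $(y_i)_{i\in I}$ and has entry $\pm\alpha^\pm_k$ at $i^\pm_k$. Thus $y\in\partial_L\phi(x)$. Since $\alpha_k^\pm$ is nonincreasing in $k$, we have $\mu_k(\pm y|_{I_0})\ge\alpha_k^\pm$. Now (14) gives (ii). ♣

To express the theorem in terms of a true spectral sequence, we need to insert and delete zeros.

**Lemma 5.3.** *Let $x,x'\in V$ and $y\in\partial_L\phi(x)$. Let $J$ contain the support of $x'$, and let $\iota:J\to\mathbf N$ be an injection whose range contains the support of $x$. Suppose $x'_i=x_{\iota(i)}$ on $J$. Define $y'_i=y_{\iota(i)}$ on $J$ and $y'_i=0$ elsewhere. If $J=\mathbf N$ or $V\ne\ell_1$, then $y'\in\partial_L\phi(x')$.*

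**Proof** Let $(x^n,y^n)$ produce $y$. Choose a permutation $\pi_n$ which agrees with $\iota$ on $J\cap[1,n]$ and satisfies $|y^n_{\pi_n(i)}|\le1/n$ for $i\le n$ outside $J$. This is possible because either there are no such $i$, or $y^n\in c_0$. Then $x^n\circ\pi_n\to x'$ in norm and $y^n\circ\pi_n\to y'$ entrywise. Finally, $\phi(x')=\phi(x)$ by Lemma 3.3. ♣

**Corollary 5.4. (Shrinking on the kernel)** *Let $f$ be unitarily invariant, lower semicontinuous, and finite at $S$. Let $x$ be a spectral sequence of $S$.*

(a) *If $V\ne\ell_1$, then*

$$\partial_Lf(S)=\Lambda\big(\{(\theta_iy_i):\ y\in\partial_L\phi(x),\ 0\le\theta_i\le1,\ \theta_i=1\text{ whenever }x_i\ne0\}\big).$$

*Moreover, $\partial_Lf(S)$ and $\partial_L\phi(x)$ have the same distance from the origin.*

(b) *For every $V$, if $\ker S=\{0\}$, then $\partial_Lf(S)=\Lambda(\partial_L\phi(x))$.*

**Proof** Let $\tilde x=(x_1,0,x_2,0,\dots)$. We apply Theorem 5.2 at $\tilde x$.

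(a) If $y\in\partial_L\phi(x)$, then $\tilde y=(y_1,0,y_2,0,\dots)$ lies in $\partial_L\phi(\tilde x)$ by Lemma 5.3. The family $\tilde y|_{I_0}$ contains infinitely many zeros. So the diagonal operator with entries $\theta_iy_i$, taken over the indices with $x_i=0$, interlaces it. This proves one inclusion.

Conversely, let $T\in\partial_Lf(S)$, and take $\tilde y\in\partial_L\phi(\tilde x)$ from Theorem 5.2. Since $T_0$ is compact, we can complete the $u_i$ to a common eigenbasis. Thus $S=U^*(\operatorname{dg}x)U$ and $T=U^*(\operatorname{dg}t)U$, with $t_i=\tilde y_{2i-1}$ whenever $x_i\ne0$. Set $\iota(i)=2i-1$ for these indices.

By interlacing, the $k$th largest positive eigenvalue of $T_0$ is at most the $k$th largest positive entry of $\tilde y|_{I_0}$. Let $\iota$ match their indices, and treat the negative eigenvalues in the same way. Lemma 5.3 now gives $y\in\partial_L\phi(x)$ with $t_i=\theta_iy_i$ as required.

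For the statement about distances, apply Lemma 5.3 with $J$ the support of $x$. It shows that $y\mathbf 1_J\in\partial_L\phi(x)$ whenever $y\in\partial_L\phi(x)$. We also have $\|y\mathbf 1_J\|\le\|(\theta_iy_i)\|\le\|y\|$.

(b) One inclusion follows from Lemma 5.1(a). The other follows from Theorem 5.2 and Lemma 5.3, with $J=\mathbf N$ and $\iota(i)=2i-1$. ♣

The correction on the kernel disappears after convexification. Write $\partial_C$ for the Clarke subdifferential. For a locally Lipschitz function $g$ on a separable Banach space, $\partial_Cg(x)$ is the weak*-closed convex hull of the weak* limits of Gâteaux derivatives at points tending to $x$ [19]. Gâteaux subgradients are Clarke subgradients, and so are their limits. Hence $\partial_Cg(x)$ is also the weak*-closed convex hull of $\partial_Lg(x)$, taken in sense (G).

**Theorem 5.5. (Clarke subgradients)** *Let $f$ be unitarily invariant and locally Lipschitz, and let $x$ be a spectral sequence of $S$. If $V\ne\ell_1$, then*

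$$\partial_Cf(S)=\Lambda(\partial_C\phi(x)).$$

*If $V=\ell_1$, the left side is the norm closure of the right side.*

**Proof** Take $S=\operatorname{dg}x$. The map $\operatorname{dg}$ is linear and weak* continuous, and it sends $\partial_L\phi(x)$ into $\partial_Lf(S)$. With unitary invariance, this gives the inclusion $\supset$.

By Theorem 5.2, limiting subgradients commute with $S$, and therefore so do Clarke subgradients. By Lemma 4.2 and invariance, it remains to show that $\operatorname{diag}T\in\partial_C\phi(x)$ for all $T\in\partial_Cf(S)$. Since $\operatorname{diag}$ is linear and weak* continuous, we may assume $T\in\partial_Lf(S)$.

Take $\tilde x$ as in the last proof, and $y\in\partial_L\phi(\tilde x)$ from Theorem 5.2. For finitely supported $h$ we claim that

$$\langle\operatorname{diag}T,h\rangle\le\sup\{\langle y\circ\iota,h\rangle:\ \iota:\mathbf N\to\mathbf N\text{ injective},\ \tilde x\circ\iota=x\}.\tag{15}$$

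We choose $\iota$ separately on each eigenspace. For a nonzero eigenvalue, (A) supplies an ordering of the corresponding entries of $y$ whose contribution is at least that of $\operatorname{diag}T$.

On the kernel, compress $T$ to the $m$ coordinates where $h$ is nonzero. List those values of $h$ as $h'_1\ge\dots\ge h'_m$, and the eigenvalues of the compression as $t_1\ge\dots\ge t_m$. By (A), the contribution of the kernel is at most $\sum h'_kt_k$. Use (12), sending the coordinate of $h'_k$ to $p_k$ if $h'_k>0$ and to $q_{m+1-k}$ otherwise. Send the other kernel coordinates to unused zeros of $\tilde x$. The loss is at most $\gamma\|h\|_1$, which proves (15).

Each $y\circ\iota$ lies in $\partial_L\phi(x)$ by Lemma 5.3. Since finitely supported $h$ are dense and $\partial_C\phi(x)$ is bounded, separation gives $\operatorname{diag}T\in\partial_C\phi(x)$. ♣

## 6. EXAMPLES

The first example shows that the reverse inclusion left undecided in [5, Theorem 6.4] fails on every one of our spaces.

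**Example 6.1.** Let $f=-\mu_1$, so that $\phi(x)=-\sup_ix_i$. These functions are concave and Lipschitz. At every point, $\phi$ has a supergradient in the weak*-closed set

$$\Sigma=\{0\}\cup\{-e^i:i\in\mathbf N\}.$$

Any Gâteaux subgradient equals that supergradient, and any $y$ lies within $\delta_\phi(x,y)$ of it. On the other hand, $\phi$ is linear near $e^i/n$, with derivative $-e^i$. Taking $i$ fixed, or $i=n$, shows that $\partial_L\phi(0)=\Sigma$ in each of the three senses. Theorem 5.2 gives

$$\partial_Lf(0)=\{-\theta\,u\odot u:\ \|u\|=1,\ 0\le\theta\le1\}.$$

Formula (1) would allow only $\theta=0$ and $\theta=1$. The intermediate values can be seen directly. They are the weak* limits of the derivatives of $f$ at $n^{-1}u_n\odot u_n$, where the unit vectors $u_n$ converge weakly to $\sqrt\theta\,u$.

When the diagonal subgradients vanish on the zeros of $x$, Corollary 5.4(a) requires no correction.

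**Example 6.2.** Let $V=c_0$ or $V=\ell_p$ with $1<p<\infty$, and use sense (G). Suppose the $k$th largest eigenvalue $\alpha=\mu_k(S)$ is positive. Let $x$ be a spectral sequence of $S$, and put

$$m=|\{j:x_j\ge\alpha\}|-k+1.$$

By [5, Theorem 7.5], the limiting subgradients of $\mu_k\circ\operatorname{dg}$ at $x$ are the convex combinations of at most $m$ vectors $e^i$ with $x_i=\alpha$. Corollary 5.4 therefore gives

$$\partial_L\mu_k(S)=\{T\ge0:\ \operatorname{tr}T=1,\ ST=\alpha T,\ \operatorname{rank}T\le m\}.$$

So the rank condition shown to be sufficient in [5, Theorem 7.6] is also necessary.
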